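# On the consistency of kernel intensity estimators for point processes in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel estimator of the intensity of a replicated Poisson process on a compact metric space is known to be strongly pointwise consistent when the intensity is continuous and bounded away from zero. We characterize the separable metric measure spaces on which all of these assumptions can be dropped. A single bandwidth rule works for every point process with an integrable intensity if and only if no integrable function has ball averages tending to infinity on a set of positive measure. The rule can be taken non-random when spheres have no mass. For bounded intensities, the exact condition is that every set have upper density one at almost all of its points. Neither condition requires the Lebesgue differentiation theorem. In finite dimension we also give explicit bandwidths. The strong consistency of the plug-in Bayes rule follows.

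## 1. Introduction

Many data sets consist of repeated observations of a random configuration of points, such as the spikes of a neuron in successive trials, the trees in several plots, or the crimes reported in a city week after week. A common way to classify such patterns is to estimate one intensity per class and insert the estimates in the Poisson likelihood. Real patterns, however, are often clustered, and their intensities may jump, vanish or be unbounded.

Cholaquidis et al. (2017) study this method on a compact metric space with a reference measure $\nu$, using the estimator of Diggle (1985). Their Theorem 1 concerns a Poisson process whose intensity is continuous and bounded away from zero. It gives, for $\nu$-almost every point, bandwidths along which the estimator converges almost surely. Departures from the Poisson law are examined for this estimator only by simulation. Pawlak et al. (2023) prove the consistency of a kernel plug-in rule on an interval, for intensities bounded above and away from zero. Cleanthous et al. (2020) obtain rates for smooth densities with respect to a doubling measure.

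The closest results without smoothness concern regression, where each observation has a single location. In $\mathbb R^d$, Devroye (1981) and Greblicki et al. (1984) allow any design. Kozek et al. (1998) study the moment assumptions needed for almost sure convergence, and Walk (2008) shows that a first moment suffices for nearest neighbors. In metric spaces, local averaging over balls is usually justified by assuming a differentiation theorem (Cérou and Guyader, 2006; Forzani et al., 2012). On a complete separable space, almost everywhere differentiation holds for all measures exactly when the Nagata dimension is $\sigma$-finite (Preiss, 1983). The same condition characterizes the universal consistency of the $k$-NN classifier (Pestov, 2025; see Györfi et al., 2026, for regression).

Our purpose is to find the exact range of validity of the theorem of Cholaquidis et al. It is wider than that of the differentiation theorem. We show that if their conclusion survives the removal of continuity, even with bandwidths fitted to the unknown intensity, then one bandwidth rule works for all intensities and all point processes. No moment beyond the first is needed, and the points of a pattern may depend on each other arbitrarily. To our knowledge, no necessary and sufficient condition on the space was known for this problem.

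Section 2 fixes the notation and Section 3 states the characterizations. Section 4 gives examples on both sides. Section 5 treats explicit bandwidths in finite dimension. The proofs are collected in the Appendix.

## 2. Definitions and preliminary results

### 2.1 Point processes and the estimator

Let $(S,\rho)$ be a separable metric space with a finite nonzero Borel measure $\nu$. After rescaling $\nu$ and restricting to its support, we assume that $\nu(S)=1$ and that every ball has positive measure. Balls $B(\zeta,r)$ are closed, and

$$A_rf(\zeta)=\frac1{\nu(B(\zeta,r))}\int_{B(\zeta,r)}f\,d\nu .$$

A **point process** $X$ is a random finite counting measure on $S$, and $|X|=X(S)$. It has **intensity** $\lambda\in L^1(\nu)$ if $\mathbb EX(D)=\int_D\lambda\,d\nu$ for all Borel sets $D$. A Cox process is a mixture of Poisson processes.

Fix a Borel kernel $k$ with $1\le k\le\kappa$ on $[0,1]$ and $k=0$ on $(1,\infty)$. Up to scaling, this covers the kernels of Cholaquidis et al. Given independent copies $X_1,X_2,\dots$ of $X$, their estimator is

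$$\hat\lambda_m(\zeta)=\frac1m\sum_{t=1}^m\frac{\int k(\rho(\zeta,\xi)/\sigma_m)\,X_t(d\xi)}{\int k(\rho(\zeta,\xi)/\sigma_m)\,\nu(d\xi)}.\tag{1}$$

With $B=B(\zeta,\sigma_m)$, the $t$-th summand is within a factor $\kappa$ of $X_t(B)/\nu(B)$. Its mean is the kernel-weighted average of $\lambda$, denoted $\bar A_{\sigma_m}\lambda(\zeta)$. For $f\ge0$ we have $\kappa^{-1}A_rf\le\bar A_rf\le\kappa A_rf$.

**Definition 1.** A **bandwidth rule** is a sequence of Borel functions $\sigma_m:S\times[0,1]\to(0,\infty)$ tending pointwise to zero. In (1) we use $\sigma_m(\zeta,U)$, where $U$ is a single uniform variable independent of the sample. The rule is **non-random** if it does not depend on $U$. It is **consistent for $X$** if, for $\nu$-almost every $\zeta$, $\hat\lambda_m(\zeta)\to\lambda(\zeta)$ almost surely.

Let $S_0$ be the set of points that are not atoms of $\nu$. At an atom, every sequence $\sigma_m\to0$ gives almost sure convergence. To see this, apply the strong law to $X(\{\zeta\})$ and to $X(B(\zeta,r)\setminus\{\zeta\})$, and let $r\to0$. We therefore construct rules only on $S_0$ and put $\sigma_m=1/m$ elsewhere.

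For $\zeta\in S_0$ and $0<\gamma<1$, let

$$r(\zeta,\gamma)=\min\{r:\nu(B(\zeta,r))\ge\gamma\}.$$

This radius is positive, is Borel in $\zeta$, and decreases to zero with $\gamma$. The open ball with this radius has measure at most $\gamma$.

### 2.2 Classification

Let $Y$ be a label with finitely many values $j$, of probabilities $p_j>0$. Suppose that $X$ has intensity $\lambda_j$ given $Y=j$. Put $\mu_j=\int\lambda_j\,d\nu$ and

$$q_j(x)=p_je^{-\mu_j}\prod_{\xi\in x}\lambda_j(\xi),$$

counting points with multiplicity. For Poisson classes, the Bayes rule maximizes $q_j(x)$ (Cholaquidis et al., 2017, Lemma 1).

Given $n$ labelled patterns, the **plug-in rule** $g_n$ maximizes $\hat q_j(x)$. This is obtained by replacing $p_j$, $\mu_j$ and $\lambda_j$ with the class frequency, the mean count in the class, and the estimator (1) computed within the class. Let $L_n$ be the probability of error of $g_n$ given the sample and $U$, and let $L^*$ be the Bayes error.

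### 2.3 Two classical results

**Change of measure** (Yan, 1980; Brannath and Schachermayer, 1999). Let $\mathcal C$ be a convex set of nonnegative measurable functions on a finite measure space. If $\mathcal C$ is bounded in measure, then there is a measurable $w$ with $0<w\le1$ and $\sup_{g\in\mathcal C}\int wg<\infty$.

**Purification** (Dvoretzky et al., 1951). On a nonatomic finite measure space, let finitely many measurable $\pi_j\ge0$ sum to one, and let $g_{jl}$ be finitely many integrable functions. Then there is a measurable partition $(E_j)$ such that $\int_{E_j}g_{jl}=\int\pi_jg_{jl}$ for all $j,l$.

## 3. Main results

### 3.1 Consistency of the estimated intensity

We begin with an elementary statement that holds on every space. It contains Theorem 1 of Cholaquidis et al., with the bandwidths used in their proof.

**Proposition 1.** *Suppose that $\mathbb E|X|^2<\infty$ and that $A_r|\lambda-\lambda(\zeta)|(\zeta)\to0$ as $r\to0$, as happens when $\lambda$ is continuous at $\zeta$. If $\sigma_m\to0$ and $\nu(B(\zeta,\sigma_m))\ge\log m/\sqrt m$ for large $m$, then $\hat\lambda_m(\zeta)\to\lambda(\zeta)$ almost surely.*

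The main theorem says exactly when both remaining assumptions on the process can be removed.

**Theorem 1.** *The following statements are equivalent.*

*(a) For every nonnegative $f\in L^1(\nu)$,*
$$\liminf_{r\to0}A_rf(\zeta)<\infty\quad\text{for $\nu$-almost every }\zeta.\tag{2}$$

*(b) There is a bandwidth rule, depending only on $(S,\rho,\nu)$, that is consistent for every point process with an integrable intensity.*

*(c) For every Poisson process with an integrable intensity $\lambda\ge1$ and for $\nu$-almost every $\zeta$, there are positive numbers $\sigma_m\to0$, possibly depending on $\lambda$ and $\zeta$, such that $\hat\lambda_m(\zeta)\to\lambda(\zeta)$ in probability.*

*If they hold and every sphere is $\nu$-null, the rule in (b) can be taken non-random.*

Condition (2) does not ask the averages to converge, or even to stay bounded. The radii along which they remain bounded may also depend on $f$. The proof removes this dependence by a minimax argument.

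For bounded intensities there is a second exact condition, and randomization is never needed.

**Theorem 2.** *The following statements are equivalent.*

*(a) For every Borel set $M$,*
$$\limsup_{r\to0}A_r\mathbf 1_M(\zeta)=1\quad\text{for $\nu$-almost every }\zeta\in M.\tag{3}$$

*(b) There is a non-random bandwidth rule, depending only on $(S,\rho,\nu)$, that is consistent for every point process with a bounded intensity.*

*(c) Statement (c) of Theorem 1 holds for the intensities with values in $\{1,2\}$.*

*(d) There is a non-random bandwidth rule such that, for every Cox process with intensity $\lambda\equiv1$, $\hat\lambda_m(\zeta)\to1$ in probability for $\nu$-almost every $\zeta$.*

**Remark 1.** Statement (c) drops continuity and keeps the Poisson law. Statement (d) does the opposite. These two extensions of the theorem of Cholaquidis et al. are thus possible on exactly the same spaces.

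### 3.2 Consistency of the plug-in Bayes rule

**Corollary 1.** *Assume (2) and use the rule of Theorem 1. If the classes are Poisson, with arbitrary integrable intensities, then $L_n\to L^*$ almost surely.*

*For arbitrary class laws such that $j\mapsto q_j(X)$ almost surely has a unique maximizer, $L_n$ converges almost surely to the probability of error of that maximizer.*

*For bounded intensities, both conclusions hold under (3) with the rule of Theorem 2.*

## 4. Which spaces satisfy the conditions?

Condition (2) implies (3), as one sees by comparing the two statements (c). Both hold if $A_rf\to f$ in measure for every integrable $f$. The following geometric criterion applies to all reference measures at once.

**Proposition 2.** *Let $S$ be a countable union of Borel sets $G_n$, $n\ge1$. Suppose that there are integers $b_n\ge1$ and numbers $\delta_n>0$ such that, for $\xi\in S$ and $r\le\delta_n$, any $b_n+1$ points of $G_n\cap B(\xi,r)$ include two at distance at most $r$. Then the statements of Theorem 1 hold for every $\nu$, with a non-random rule.*

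This covers the spaces of $\sigma$-finite Nagata dimension. It also covers every doubling metric space, whether or not $\nu$ is doubling; property (3) for such spaces appears in Käenmäki et al. (2016).

The Heisenberg group is a doubling space on which almost everywhere differentiation fails for some measures and the $k$-NN rule is not universally consistent (see Pestov, 2025). Hence (2) is strictly weaker than the differentiation theorem.

On the other hand, compactness does not suffice.

**Proposition 3.** *There is a compact subset of a Hilbert space, with a probability measure, on which (2) and (3) fail.*

## 5. Explicit bandwidths in finite dimension

The rules of Theorems 1 and 2 may decrease very slowly. In finite dimension one can instead prescribe the mass of the ball. Let $\gamma_m\in(0,1)$ be nonincreasing and tend to zero, with $a_m=m\gamma_m$ nondecreasing. Consider the condition

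$$\text{there is an integer $q$ such that $a_{qm}\ge2a_m$ for all $m$.}\tag{4}$$

**Theorem 3.** *Let $S$ be a subset of a finite-dimensional normed space, let $\nu$ be arbitrary, and put $\sigma_m(\zeta)=r(\zeta,\gamma_m)$. Under (4), this rule is consistent for every point process with an integrable intensity.*

*If (4) fails, there is a Cox process with intensity $1$ with respect to Lebesgue measure on $[0,1]$ such that, for every $\zeta$, $\limsup_m\hat\lambda_m(\zeta)=\infty$ almost surely.*

After a change of finitely many terms, (4) holds for $\gamma_m=m^{-\alpha}$, $0<\alpha<1$, and for the mass $\gamma_m=\log m/\sqrt m$ used by Cholaquidis et al. Corollary 1 holds for these rules too.

Theorem 3 is a counterpart of the regression result of Walk (2008). The additional difficulty is that one large pattern can distort the estimate at many places and scales. Lemma 2 in the Appendix bounds this effect.

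## 6. Conclusions

Conditions (2) and (3) describe the spaces on which the kernel estimator can be made strongly consistent for all point processes with integrable and bounded intensities, respectively. On these spaces, the plug-in rule is strongly consistent for the corresponding Poisson classes. We do not know whether the variable $U$ can always be avoided in Theorem 1 when spheres carry mass.

## Appendix

For an integer $K$, let $\lambda^{>K}$ be the intensity of $X\mathbf 1_{\{|X|>K\}}$. We choose versions with $\lambda\ge\lambda^{>K}\downarrow0$.

### Proof of Proposition 1

Fix $\varepsilon>0$ and put $\eta=\varepsilon/(2\kappa)$. Since $\mathbb E|X|^2<\infty$, we have $\max_{t\le m}|X_t|=o(\sqrt m)$ almost surely. We may therefore replace $X_t$ by $X_t\mathbf 1_{\{|X_t|\le\eta\sqrt m\}}$ in (1).

The original mean tends to $\lambda(\zeta)$, and truncation changes it by at most $\kappa\mathbb E|X|^2/(\eta\log m)$. The truncated summands are bounded by $\kappa\eta m/\log m$ and have second moment at most $\kappa^2\mathbb E|X|^2m/\log^2m$. By Bernstein's inequality, their average deviates from its mean by more than $\varepsilon$ with probability at most $2m^{-3+o(1)}$. The Borel–Cantelli lemma completes the proof. ∎

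### A lemma common to Theorems 1 and 2

Write $z=(\zeta,u)$ for points of $Z=S_0\times[0,1]$, and let $\bar\nu$ be the product of $\nu|_{S_0}$ and Lebesgue measure. Given a Borel weight $w:S_0\to(0,1]$, put $d\omega=w(\zeta)\,d\bar\nu$. For a Borel function $R:Z\to(0,\infty)$ and a Borel set $E\subset Z$, define

$$h_{R,E}(\xi)=\int_E\frac{\mathbf 1\{\rho(\zeta,\xi)\le R(z)\}}{\nu(B(\zeta,R(z)))}\,d\omega(z).$$

By Fubini's theorem, for $f\ge0$,

$$\int_EA_{R(z)}f(\zeta)\,d\omega(z)=\int fh_{R,E}\,d\nu.\tag{5}$$

A bound on $h_{R,E}$ is thus a weighted form of the domination condition of Stone (1977).

**Lemma 1.** *Suppose that there is a weight $w$ such that, for every $\delta>0$, some $R\le\delta$ and some $E$ satisfy*

$$\bar\nu(Z\setminus E)\le\delta,\qquad\int(h_{R,E}-1)_+\,d\nu\le\delta.$$

*Then some bandwidth rule is consistent for every process with a bounded intensity. If one can always arrange $h_{R,E}\le1$ almost everywhere, the same holds for integrable intensities. If the functions $R$ do not depend on $u$, the rule is non-random.*

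*Proof.* **Step 1: the rule.** Start with $\eta_0=n_0=1$. For $i\ge1$, choose $R_i,E_i$ corresponding to $\delta=\min(2^{-i},\eta_{i-1})$, and put $v_i(z)=\nu(B(\zeta,R_i(z)))$. Since balls are closed, we can choose $\eta_i\in(0,\eta_{i-1}]$ and remove from $E_i$ a set of measure at most $2^{-i}$ so that

$$v_i(z)\ge\eta_i,\qquad\nu\big(B(\zeta,R_i(z)+\eta_i)\big)\le2v_i(z)\qquad(z\in E_i).\tag{6}$$

Choose an integer $n_i>(n_{i-1}/\eta_i)^4$. Set $\sigma_m=R_i$ for $n_i\le m<n_{i+1}$, and $\sigma_m=1$ for $m<n_1$. Almost every $z$ lies in all but finitely many $E_i$.

Write $h_i=h_{R_i,E_i}$ and $\mathcal A_if(z)=A_{R_i(z)}f(\zeta)$. Call $f\ge0$ *admissible* if it is integrable and

$$\sum_i\int f(h_i-1)_+\,d\nu<\infty.$$

Bounded nonnegative functions are admissible. If every $h_i\le1$ almost everywhere, so are all nonnegative integrable functions. It suffices to prove consistency when $\lambda$ is admissible.

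**Step 2: differentiation along the radii $R_i$.** We claim that, for admissible $f$,

$$\mathcal A_i|f-f(\zeta)|(z)\to0\quad\text{for almost every }z.\tag{7}$$

The use of widely separated scales to obtain a maximal inequality follows Lindenstrauss (2001) and Naor and Tao (2010). See Kostyukovsky and Olevskii (2004) for a related subsequence principle for convolutions.

Fix $s>0$ and $i_0\le i_1$, and let $D_i=\{z\in E_i:\mathcal A_if(z)>s\}$. For $i_0\le i\le i_1$, define recursively

$$F_i=\Big\{z\in D_i:\sum_{i_0\le l<i}g_l(\zeta)\le1\Big\},\qquad g_i(\xi)=\int_{F_i}\frac{\mathbf 1\{\rho(\zeta,\xi)\le R_i(z)+\eta_i\}}{v_i(z)}\,d\omega(z).$$

By (6), $\int g_i\,d\nu\le2\omega(F_i)$. Markov's inequality and $w\le1$ give

$$\omega\Big(\bigcup_{i=i_0}^{i_1}D_i\Big)\le\sum_i\omega(F_i)+\nu\Big\{\sum_ig_i>1\Big\}\le3\sum_i\omega(F_i).\tag{8}$$

Put $h_i'=h_{R_i,F_i}\le h_i$. Given $\xi$, let $i$ be the largest index with $h_i'(\xi)>0$, if there is one. Some $z\in F_i$ then satisfies $\rho(\zeta,\xi)\le R_i(z)\le\eta_l$ for every $l<i$. The triangle inequality gives $h_l'(\xi)\le g_l(\zeta)$ for $i_0\le l<i$. By the definition of $F_i$,

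$$\sum_lh_l'(\xi)\le1+h_i(\xi)\le2+\sum_{l\ge i_0}(h_l(\xi)-1)_+.$$

Using (5), we obtain

$$s\sum_i\omega(F_i)\le2\|f\|_1+\sum_{l\ge i_0}\int f(h_l-1)_+\,d\nu.$$

Insert this in (8), let $i_1\to\infty$, and then let $i_0\to\infty$. The result is

$$\omega\{\limsup_i\mathcal A_if>s\}\le6\|f\|_1/s.\tag{9}$$

If $g$ is bounded and continuous, then $|f-g|$ is admissible and

$$\limsup_i\mathcal A_i|f-f(\zeta)|(z)\le\limsup_i\mathcal A_i|f-g|(z)+|f-g|(\zeta).$$

Such functions $g$ are dense in $L^1(\nu)$, and $\omega$ is equivalent to $\bar\nu$. Hence (9) implies (7).

**Step 3: the strong law.** Let $f_i=\lambda^{>n_{i-1}}-\lambda^{>n_{i+1}}$. Then $0\le f_i\le\lambda$ and $\sum_if_i\le2\lambda$. By (5),

$$\sum_i\int_{E_i}\mathcal A_if_i\,d\omega\le2\|\lambda\|_1+\sum_i\int\lambda(h_i-1)_+\,d\nu<\infty.$$

So almost every $z$ lies in all but finitely many $E_i$, satisfies $\sum_i\mathcal A_if_i(z)<\infty$, and satisfies (7) for $\lambda$ and all the $\lambda^{>K}$. Fix such a $z$. For $n_i\le m<n_{i+1}$, divide the patterns in (1) into three groups.

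*Patterns with $|X_t|>n_{i+1}$.* Since $\mathbb E|X|<\infty$, almost surely $\max_{t\le m}|X_t|\le m$ for large $m$. This group is eventually empty.

*Patterns with $n_{i-1}<|X_t|\le n_{i+1}$.* For nonnegative i.i.d. variables $V_t$, the maximal inequality for averages states that $\mathbb P(\sup_m m^{-1}\sum_{t\le m}V_t>\varepsilon)\le\mathbb EV_1/\varepsilon$. The probability that this group contributes more than $\varepsilon$ for some $m\in[n_i,n_{i+1})$ is therefore at most $\kappa\mathcal A_if_i(z)/\varepsilon$. These bounds are summable, so the contribution tends to zero almost surely.

*Patterns with $|X_t|\le n_{i-1}$.* For large $i$, (6) bounds their summands by $\kappa n_{i-1}/\eta_i\le\kappa m^{1/4}$. By Hoeffding's inequality, their contribution differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2\sqrt m/\kappa^2)$. This is summable in $m$. When $n_{i-1}\ge K$, the mean differs from $\lambda(\zeta)$ by at most

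$$\kappa\mathcal A_i|\lambda-\lambda(\zeta)|(z)+\kappa\mathcal A_i\lambda^{>K}(z).$$

This tends to $\kappa\lambda^{>K}(\zeta)$, which is arbitrarily small for large $K$.

Thus $\hat\lambda_m(\zeta)\to\lambda(\zeta)$ almost surely for almost every $(\zeta,u)$. Fubini's theorem finishes the proof. ∎

### Proof of Theorem 1

**(b) implies (c).** For almost every $\zeta$, fix a value of $U$ for which the convergence holds almost surely.

**(c) implies (a).** Suppose that $A_rf(\zeta)\to\infty$ on a set of positive measure, and take $\lambda=1+f$. Choose a point $\zeta$ of that set, with $\lambda(\zeta)<\infty$, at which (c) holds.

The total number $N_m$ of sample points in $B_m=B(\zeta,\sigma_m)$ is Poisson, with mean $m\nu(B_m)A_{\sigma_m}\lambda(\zeta)$. Since the limit $\lambda(\zeta)$ is positive, $\mathbb P(N_m=0)\to0$. Hence $\mathbb EN_m\to\infty$ and $N_m/\mathbb EN_m\to1$ in probability. But then

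$$\hat\lambda_m(\zeta)\ge\frac{N_m}{\kappa\,\mathbb EN_m}A_{\sigma_m}\lambda(\zeta)\to\infty$$

in probability, a contradiction.

**(a) implies (b).** We verify the hypothesis of Lemma 1 with $h_{R,E}\le1$.

For $\zeta\in S_0$ and $j\ge1$, put $r_j(\zeta)=r(\zeta,2^{-j})$ and $T_jf(\zeta)=A_{r_j(\zeta)}f(\zeta)$. Let $f\ge0$ be integrable. If $2^{-j}\le\nu(B(\zeta,r))<2^{1-j}$, then $T_jf(\zeta)\le2A_rf(\zeta)$, and this index $j$ tends to infinity as $r\to0$. So (2) gives

$$\liminf_jT_jf<\infty\quad\text{almost everywhere on }S_0.\tag{10}$$

Consider the Hilbert space of sequences $\phi=(\phi_j)$ with squared norm $\sum_j8^{-j}\int_{S_0}\phi_j^2\,d\nu$. Let $\mathcal K$ be the closure in this space of

$$\{(T_jf)_j:\ f\ge0,\ \|f\|_1\le1\}.$$

Its elements satisfy $0\le\phi_j\le2^j$. The set $\mathcal K$ is bounded, closed and convex, and hence weakly compact. Write $\phi_*=\liminf_j\phi_j$.

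**Step 1: $\phi_*$ is finite almost everywhere for each $\phi\in\mathcal K$.** Otherwise, Egorov's theorem gives a set $M$ of positive measure and indices $j_1<j_2<\cdots$ such that $\phi_j\ge4^n+1$ on $M$ for $j\ge j_n$. Choose $f_n\ge0$ with $\|f_n\|_1\le1$ and

$$\nu\Big\{\max_{j_n\le j<j_{n+1}}|T_jf_n-\phi_j|>1\Big\}\le2^{-n}.$$

Put $f=\sum_n2^{-n}f_n$. By the Borel–Cantelli lemma, at almost every point of $M$ we have $T_jf\ge2^n$ for all large $n$ and all $j\in[j_n,j_{n+1})$. This contradicts (10).

**Step 2: the weight.** Let $\mathcal C$ consist of the measurable $g$ such that $0\le g\le\phi_*$ for some $\phi\in\mathcal K$. This set is convex, because the lower limit is concave.

It is also bounded in measure. If not, there would be $\varepsilon>0$ and $\phi^{(n)}\in\mathcal K$ with $\nu\{\phi^{(n)}_*>4^n\}\ge\varepsilon$. The element $\phi=\sum_n2^{-n}\phi^{(n)}$ of $\mathcal K$ would then have $\phi_*=\infty$ on a set of measure at least $\varepsilon$, contrary to Step 1.

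The change of measure theorem and a rescaling give $w:S_0\to(0,1]$ such that

$$\int_{S_0}w\phi_*\,d\nu\le\tfrac18\qquad(\phi\in\mathcal K).\tag{11}$$

**Step 3: radii that do not depend on $f$.** Given $\delta$, choose $J$ with $\nu\{r_J>\delta\}\le\delta/2$. The sets

$$\Big\{\phi\in\mathcal K:\int_{S_0}w\min_{J\le j\le N}\phi_j\,d\nu\ge\tfrac14\Big\},\qquad N\ge J,$$

are closed, convex and decreasing. Their intersection is empty, by (11) and dominated convergence. By weak compactness, one of them is empty. Fix its index $N$.

Let $\Pi$ be the set of measurable probability vectors $\pi(\zeta)=(\pi_j(\zeta))_{J\le j\le N}$ on $S_0$. It is convex and weakly compact in $L^2$. The bilinear form $\int w\sum_j\pi_j\phi_j\,d\nu$ is separately weakly continuous on $\Pi\times\mathcal K$. The minimax theorem (Sion, 1958) therefore gives

$$\min_{\pi\in\Pi}\max_{\phi\in\mathcal K}\int w\sum_j\pi_j\phi_j\,d\nu=\max_{\phi\in\mathcal K}\int w\min_{J\le j\le N}\phi_j\,d\nu\le\tfrac14.$$

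Fix a minimizing $\pi$, and put

$$e_j(\zeta,\xi)=\frac{\mathbf 1\{\rho(\zeta,\xi)\le r_j(\zeta)\}}{\nu(B(\zeta,r_j(\zeta)))}.$$

The last bound applies to $\phi=(T_jf)_j$ for all $f\ge0$ with $\|f\|_1\le1$. Hence

$$\int_{S_0}w(\zeta)\sum_j\pi_j(\zeta)e_j(\zeta,\xi)\,d\nu(\zeta)\le\tfrac14\quad\text{for almost every }\xi.\tag{12}$$

Divide $[0,1]$ into consecutive intervals of lengths $\pi_j(\zeta)$. On $E=\{r_J\le\delta\}\times[0,1]$, put $R(\zeta,u)=r_j(\zeta)$ when $u$ belongs to the interval with index $j$. Put $R=\delta$ off $E$. Then $h_{R,E}\le1/4$ almost everywhere, and Lemma 1 proves (b).

**Step 4: non-random radii when spheres are null.** In this case $r\mapsto\nu(B(\zeta,r))$ is continuous. Also, a separable space has totally bounded Borel subsets of measure arbitrarily close to one. We can therefore find $\eta>0$ and a totally bounded Borel set $G\subset S_0$, with $\nu(S_0\setminus G)\le\delta$, on which

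$$\eta<r_j(\zeta)\le\delta,\qquad\nu\big(B(\zeta,r_j(\zeta)-\eta)\big)\ge\tfrac12\nu\big(B(\zeta,r_j(\zeta))\big)\qquad(J\le j\le N).$$

Let $S'$ be the set of points $\xi$ that satisfy the inequality in (12) and have $\rho(\xi,G)\le\delta$. The functions $\rho(\cdot,\xi)$, $\xi\in S'$, are uniformly bounded and $1$-Lipschitz on $G$. By the Arzelà–Ascoli theorem, there are $\xi_1,\dots,\xi_p\in S'$ such that each of these functions is within $\eta$ of some $\rho(\cdot,\xi_l)$, uniformly on $G$.

Purification gives a measurable index $j(\zeta)$ with

$$\int_Gw(\zeta)e_{j(\zeta)}(\zeta,\xi_l)\,d\nu(\zeta)\le\tfrac14\qquad(l=1,\dots,p).$$

Put $R(\zeta)=r_{j(\zeta)}(\zeta)-\eta$ on $G$ and $R=\delta$ elsewhere. Let $E=G\times[0,1]$. For $\xi\in S'$ and the corresponding $\xi_l$,

$$\frac{\mathbf 1\{\rho(\zeta,\xi)\le R(\zeta)\}}{\nu(B(\zeta,R(\zeta)))}\le2e_{j(\zeta)}(\zeta,\xi_l)\qquad(\zeta\in G).$$

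Thus $h_{R,E}\le1/2$ on $S'$. Moreover, $h_{R,E}(\xi)=0$ when $\rho(\xi,G)>\delta$. These two cases cover almost every $\xi$, so Lemma 1 gives a non-random rule. ∎

### Proof of Theorem 2

Clearly (b) implies (c) and (d).

**(a) implies (b).** Take $w=1$ and $E=Z$, and fix $\delta>0$. For Borel $R:S_0\to(0,\delta]$, write $h_R=h_{R,Z}$.

Let $f\ge0$ be bounded. Applying (3) to the sets $\{f\le s\}$, $s$ rational, gives $\liminf_{r\to0}A_rf\le f$ almost everywhere. Given $\varepsilon>0$, let $R(\zeta)$ be the first rational $r\in(0,\delta]$, in a fixed enumeration, such that $A_rf(\zeta)<f(\zeta)+\varepsilon$. It exists almost everywhere because $r\mapsto A_rf(\zeta)$ is right-continuous; elsewhere put $R=\delta$. By (5),

$$\inf_R\int fh_R\,d\nu\le\int f\,d\nu.\tag{13}$$

It follows that the convex hull of the $h_R$ is at distance zero in $L^1(\nu)$ from $\{h\in L^1:h\le1\}$. Otherwise, the Hahn–Banach theorem would give a bounded $f$ with

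$$\inf_R\int fh_R\,d\nu>\sup_{h\le1}\int fh\,d\nu.$$

Finiteness of the supremum forces $f\ge0$, and this contradicts (13). Some finite convex combination $h=\sum_l\alpha_lh_{R_l}$ therefore satisfies $\int(h-1)_+\,d\nu\le\delta/2$.

The finitely many maps

$$\zeta\mapsto\mathbf 1_{B(\zeta,R_l(\zeta))}/\nu(B(\zeta,R_l(\zeta)))$$

are measurable with values in the separable space $L^1(\nu)$. Partition $S_0$ into countably many Borel sets on which each map oscillates by at most $\delta/4$. Since $\nu|_{S_0}$ is nonatomic, each set can be cut into pieces with proportions $\alpha_l$. Put $R=R_l$ on the pieces with index $l$. Then $\|h_R-h\|_1\le\delta/2$, and Lemma 1 applies.

**(c) implies (a).** Take $\lambda=1+\mathbf 1_M$. For almost every $\zeta\in M$, Fatou's lemma gives

$$2\le\liminf_m\mathbb E\hat\lambda_m(\zeta)\le2-\kappa^{-1}\limsup_mA_{\sigma_m}\mathbf 1_{S\setminus M}(\zeta).$$

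Hence $A_{\sigma_m}\mathbf 1_M(\zeta)\to1$.

**(d) implies (a).** If (3) fails, inner regularity gives a closed set $F$ of positive measure with $\limsup_{r\to0}A_r\mathbf 1_F<1$ on $F$. Then also $\limsup_{r\to0}\bar A_r\mathbf 1_F<1$ on $F$.

Given a non-random rule, choose increasing integers $m_n$ with $\nu\{\sigma_{m_n}>1/n\}\le2^{-n}$. For $n\ge1$, put $p_n=2^{-n}/m_n$ and

$$D_n=\{\xi:1/(n+1)<\rho(\xi,F)\le1/n\}.$$

Let $D_0=F\cup\{\xi:\rho(\xi,F)>1\}$. With probability $p_n$, let $X$ be of *type $n$*, meaning Poisson with intensity $\mathbf 1_{D_0}+p_n^{-1}\mathbf 1_{D_n}$. With the remaining probability, let it be Poisson with intensity $\mathbf 1_{D_0}$. This Cox process has intensity $1$.

The probability that one of the first $m_n$ patterns has type at least $n$ is at most $2^{1-n}$. For almost every $\zeta\in F$, we eventually have $\sigma_{m_n}(\zeta)\le1/n$. So, with probability tending to one, only points of $F$ contribute to $\hat\lambda_{m_n}(\zeta)$. The contribution of the points of $F$ has mean $\bar A_{\sigma_{m_n}}\mathbf 1_F(\zeta)$, whose upper limit is less than one. By Fatou's lemma, it cannot tend to one in probability. ∎

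### Proof of Corollary 1

By Fubini's theorem, almost surely all the estimated intensities converge outside a $\nu$-null set, which depends on the sample and $U$. The class frequencies and mean counts also converge.

An independent new pattern has an intensity, so it almost surely has no point in that null set. Hence $\hat q_j(x)\to q_j(x)$ for all $j$ and $P_X$-almost every $x$. For these $x$, the label $g_n(x)$ eventually maximizes $q_j(x)$.

For Poisson classes, $q_j(x)$ is proportional to the posterior probability of class $j$, so every maximizer is a Bayes decision. In both cases, dominated convergence gives the stated limit. ∎

### Proof of Proposition 2

We may take the $G_n$ disjoint. For $r\le\delta_n$ and $\xi\in S$, we claim that

$$\int_{G_n\cap B(\xi,r)}\frac{d\nu(\zeta)}{\nu(B(\zeta,r))}\le2b_n.$$

First restrict the integral to the points with $\nu(B(\zeta,r))\ge\varepsilon$. Choose one whose ball has at most twice the infimal mass. The part of the domain in that ball contributes at most $2$. Remove it and repeat. The chosen points are at mutual distances greater than $r$, so there are at most $b_n$ steps. Letting $\varepsilon\to0$ proves the claim.

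Put $w=2^{-n-1}/b_n$ on $G_n$. Given $\delta$, take $E=(S_0\cap\bigcup_{n\le N}G_n)\times[0,1]$ with $N$ large, and $R=\min(\delta,\delta_1,\dots,\delta_N)$. Then $h_{R,E}\le1$, and Lemma 1 applies. ∎

### Proof of Proposition 3

Preiss et al. (2021) construct a nondegenerate Gaussian measure $\Gamma$ on a separable Hilbert space and a Borel set $M$ with $\Gamma(M)>0$ such that

$$\lim_{r\to0}\sup_\zeta\frac{\Gamma(M\cap B(\zeta,r))}{\Gamma(B(\zeta,r))}=0.$$

We may take $M$ compact. Then $c_n=\inf_{\zeta\in M}\Gamma(B(\zeta,1/(n+1)))$ is positive. Choose a compact subset $C_n$ of the closed $1/n$-neighborhood of $M$ that omits at most $c_n/2$ of its measure.

The set $S=M\cup\bigcup_nC_n$ is compact. It contains at least half the mass of every ball with center in $M$ and radius at most one. So $M$ has density zero at each of its points for $\Gamma|_S$. After normalization and restriction to the support, (3) fails, and hence so does (2). ∎

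### Proof of Theorem 3

Assume first (4). Let $B_m(\zeta)$ and $O_m(\zeta)$ be the closed and open balls of radius $r(\zeta,\gamma_m)$. They decrease with $m$, and $\nu(O_m(\zeta))\le\gamma_m\le\nu(B_m(\zeta))$. Condition (4) gives positive constants $c,\theta,C$ such that

$$a_m\ge cm^\theta,\qquad\sum_{j\ge0:\,2^j\le m}a_{2^j}\le Ca_m.\tag{14}$$

The next inequality is in the spirit of Rosenblatt and Wierdl (1992). Its geometric ingredient is the cone argument of Stone (1977).

**Lemma 2.** *For a finite measure $x$, let $\tau_x(\zeta)$ be the largest $m$ such that $x(B_m(\zeta))>a_m$, or zero if there is none. Then $\int_{S_0}\tau_x\,d\nu\le C'x(S)$, where $C'$ does not depend on $x$.*

*Proof.* Cover the unit sphere by $b$ sets of diameter less than one. Among any $b+1$ points different from a given $\xi$, two have directions from $\xi$ in the same set. By the triangle inequality, these two points $y,y'$ satisfy

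$$\rho(y,y')<\max\{\rho(\xi,y),\rho(\xi,y')\}.\tag{15}$$

Let $D=\{\zeta\in S_0\setminus\{\xi\}:\xi\in B_m(\zeta)\}$. If $\nu(D)>0$, draw $b+1$ independent points from $\nu(\cdot\mid D)$. By (15), one lies in the open ball $O_m$ of another. A union bound gives

$$\nu(D)\le b(b+1)\gamma_m.\tag{16}$$

The function $\tau=\tau_x$ is bounded, since $a_m\to\infty$. By monotone convergence, it suffices to integrate over a bounded Borel set $H\subset S_0$ on which $\tau\ge1$ and the radius of $B_{\tau(\zeta)}(\zeta)$ is at least some $\eta>0$.

At step $s$, choose a remaining point $\zeta_s\in H$ with the largest value $t_s=\tau(\zeta_s)$. Remove the points of $O_{t_s}(\zeta_s)$, and also all remaining $\zeta$ such that $\zeta_s\in B_{\tau(\zeta)}(\zeta)$. The chosen points are $\eta$-separated, so $H$ is exhausted in finitely many steps.

Group the points removed for the second reason according to $2^j\le\tau<2^{j+1}$. By (16) and (14), the integral of $\tau$ over the set removed at step $s$ is at most

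$$t_s\gamma_{t_s}+\sum_{2^j\le t_s}2^{j+1}b(b+1)\gamma_{2^j}\le C''a_{t_s}\le C''x(B_{t_s}(\zeta_s)).$$

The distance between two chosen centers is at least each of the two radii. By (15), no point lies in more than $b+1$ chosen balls. Summing over $s$ proves the lemma. ∎

**Sufficiency.** For $\zeta\in S_0$, put

$$W_j=\max_{2^j\le m<2^{j+1}}\frac{X(B_m(\zeta))}{m\,\nu(B_m(\zeta))}.$$

If $W_j>s$, then $2^j\le\tau_{X/s}(\zeta)$. Thus $\sum_j2^j\mathbf 1_{\{W_j>s\}}\le2\tau_{X/s}(\zeta)$. Since $\min(1,W_j^2)=\int_0^12s\mathbf 1_{\{W_j>s\}}\,ds$, Lemma 2 gives

$$\int_{S_0}\sum_j2^j\,\mathbb E\min(1,W_j^2)\,d\nu\le4C'\,\mathbb E|X|<\infty.\tag{17}$$

Fix $\zeta$ at which this series converges and at which $A_r|f-f(\zeta)|(\zeta)\to0$ for $f=\lambda$ and every $f=\lambda^{>K}$. By (17) and the Lebesgue–Besicovitch theorem, almost every $\zeta\in S_0$ qualifies. Fix $K$.

The contribution to (1) of the patterns with $|X_t|\le K$ has mean tending to $\lambda(\zeta)-\lambda^{>K}(\zeta)$. Its summands are bounded by $\kappa K/\gamma_m$ and have variance $O(1/\gamma_m)$. Bernstein's inequality bounds the probability of a fixed deviation by $2e^{-c'a_m}$. By (14), this contribution converges almost surely to the limit of its mean.

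For $2^j\le m<2^{j+1}$, the other patterns contribute at most

$$\kappa\sum_{t<2^{j+1}}W_{j,t}\mathbf 1_{\{|X_t|>K\}},\tag{18}$$

where $W_{j,t}$ is computed from $X_t$. In this range, $B_m$ either equals $B_{2^j}$ or is contained in $O_{2^j}$. Since $m\nu(B_m)\ge a_{2^j}$,

$$2^jW_j\le\frac{X(B_{2^j})}{\nu(B_{2^j})}+\frac{X(O_{2^j})}{\gamma_{2^j}}.$$

As $\nu(O_{2^j})\le\gamma_{2^j}$, the mean of (18) has upper limit at most $4\kappa\lambda^{>K}(\zeta)$.

The convergence of the series in (17) has two consequences. First, by the Borel–Cantelli lemma, we may eventually replace every $W_{j,t}$ in (18) by $\min(1,W_{j,t})$. Second, the resulting sums have summable variances. Chebyshev's inequality now shows that (18) has upper limit at most $4\kappa\lambda^{>K}(\zeta)$ almost surely. Therefore

$$\limsup_m|\hat\lambda_m(\zeta)-\lambda(\zeta)|\le(4\kappa+1)\lambda^{>K}(\zeta)\quad\text{almost surely}.$$

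Letting $K\to\infty$ proves consistency.

**Necessity.** If (4) fails, choose $m_n$ such that $a_{M_n}<2a_{m_n}$, where $M_n=2^{4^n}m_n$. Put $c=8/a_1$, $K_n=c2^na_{m_n}$ and $p_n=2^{-n}/K_n$.

For each $n\ge1$, partition $[0,1]$ into equal intervals of length at most $\gamma_{M_n}/4$. With probability $p_n$, the pattern is of *type $n$*: choose one of these intervals uniformly, and place in it a Poisson number, with mean $K_n$, of independent uniform points. With the remaining probability, the pattern is empty. This Cox process has intensity $\sum_np_nK_n=1$.

Fix $\zeta$. Let $F_m$ be the event that $X_m$ has a type $n$ with $m_n\le m<M_n$, its interval lies in $B_m(\zeta)$, and $|X_m|>K_n/2$. Given such a type, the last two requirements hold with probability at least $\gamma_m/4$. Hence

$$\sum_m\mathbb P(F_m)\ge\sum_n\frac{p_na_{m_n}}4\sum_{m_n\le m<M_n}\frac1m\ge\sum_n\frac{\log2}{4c}=\infty.$$

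The events $F_m$ are independent, so infinitely many occur almost surely. Their types tend to infinity, since each type allows only finitely many $m$. On $F_m$ with type $n$,

$$\hat\lambda_m(\zeta)\ge\frac{K_n}{2\kappa a_m}\ge\frac{c\,2^n}{4\kappa}.$$

Thus $\limsup_m\hat\lambda_m(\zeta)=\infty$ almost surely. ∎
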